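\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{inftheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\err}{err}

\title{A Polynomial-Time Algorithm for Learning Halfspaces and Depth-Two Networks From Expanded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm for learning from a dataset that has been expanded by perturbing its points at random and labeling them with a teacher. For any teacher and any product distribution on $\R^n$, it returns in time $\poly(n,1/\epsilon)$ a classifier whose error exceeds that of the best halfspace by at most $\epsilon$. The best previous bounds known to us are exponential in $\poly(1/\epsilon)$, even for Gaussian data and unrestricted membership queries. With an exact teacher, the same algorithm learns depth-two majority circuits, and hence intersections of polynomially many halfspaces, in polynomial time. It also learns majorities of parities from a random walk in polynomial time, improving on a quasi-polynomial bound. All of these results follow from one theorem: we can efficiently match the teacher's correlation with every function that has small nuclear norm across a chain of cuts of its variables. Since agnostic learning of halfspaces from independent examples is hard under lattice assumptions, our result identifies a computational reason for the effectiveness of data expansion.
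\end{abstract}

\section{Introduction}

A common response to a shortage of data is to make more of it. One perturbs the available points, asks a trained model for their labels, and fits a second model to the result. De Wynter \cite{dW} abstracted this practice into a random perturbation, the \emph{$\tau$-function}, and a teacher that need only be right two times out of three. He asked for a formal account of why it works, and proposed one based on reconstructing the support of the distribution up to homology.

We study the computational side of this question: which models can be trained efficiently on expanded data? The first test case is a single halfspace with arbitrary label noise. A sample of size $O(n/\epsilon^2)$ determines a nearly optimal halfspace. Yet finding any classifier that is this good from independent examples is intractable under lattice assumptions, even for Gaussian inputs \cite{DKR}. Membership queries help, but the known algorithm takes time $\poly(n)\,2^{\poly(1/\epsilon)}$ \cite{DKKTZ}. The second test case is a threshold network with one hidden layer on the Boolean cube. For it we know of no earlier polynomial-time algorithm, even with noiseless membership queries and uniform inputs.

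We solve both problems in polynomial time, using one random perturbation of each point.

\subsection{Contributions}

Our algorithm is called Stoa.\footnote{A stoa is a colonnade along the side of an agora, and Agora is the algorithm of \cite{dW}. Our features are built one column at a time.} It maintains a predictor and repeats the following steps:
\begin{enumerate}
\item It computes the predictor's residuals on pairs consisting of a point and its perturbation.
\item It builds features one variable at a time, and prunes the directions in which the two residuals of a pair are nearly uncorrelated.
\item It corrects the predictor with a surviving feature, or stops if none is useful.
\end{enumerate}
The expanded dataset can be drawn before training starts, and every point in it has the original distribution. In particular, Stoa can be run as a nonadaptive membership query algorithm.

\subsubsection{Correctness and Time Bounds for Stoa}

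Theorems~\ref{thm:main} and~\ref{thm:time} show that Stoa efficiently matches the teacher's correlation with every function of small nuclear norm across the relevant cuts. Their principal consequence is the following.

\begin{inftheorem}[\ref{thm:half}, Informal]
Under every product distribution on $\R^n$, the following can be learned to accuracy $\epsilon$ from expanded data:
\begin{itemize}
\item halfspaces, agnostically, in time $\poly(n,1/\epsilon)$;
\item arbitrary functions of $k$ halfspaces, agnostically, in time $k^{O(k)}\poly(n,1/\epsilon)$;
\item networks with one hidden layer of bounded monotone units and total output weight $W$, agnostically in squared loss, in time $\poly(n,W,1/\epsilon)$;
\item majorities of $k$ halfspaces and intersections of $k$ halfspaces, from an exact teacher, in time $\poly(n,k,1/\epsilon)$.
\end{itemize}
\end{inftheorem}

On the Boolean cube, every function with logarithmic deterministic communication complexity across each prefix of the variables is also agnostically learnable in polynomial time (Theorem~\ref{thm:comm}). Finally, all large Fourier coefficients of a bounded function, of any degree, can be found from a random walk in polynomial time (Theorem~\ref{thm:walk}). Table~\ref{tab:results} compares these bounds with earlier ones.

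\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}\hline
Problem & Earlier bound & This paper\\ \hline\hline
Agnostic halfspace, Gaussian & $\poly(n)2^{\poly(1/\epsilon)}$ \cite{DKKTZ} & $\poly(n,1/\epsilon)$\\
Agnostic halfspace, cube & $n^{\poly(1/\epsilon)}$ \cite{KKMS}$^\dagger$ & $\poly(n,1/\epsilon)$\\
Intersection of $k$ halfspaces, cube & $(nk/\epsilon)^{O(k)}$ \cite{GKM}; $n^{O(\log k/\epsilon^2)}$ \cite{Kane}$^\dagger$ & $\poly(n,k,1/\epsilon)$\\
Majority of $k$ halfspaces, cube & $(nk/\epsilon)^{O(k)}$ \cite{GKM} & $\poly(n,k,1/\epsilon)$\\
Majority of $k$ parities, random walk & quasi-polynomial \cite{JW} & $\poly(n,k,1/\epsilon)$\\ \hline
\end{tabular}
\caption{Running times. The cube carries the uniform distribution. Membership queries are allowed in the first four rows, although the algorithms marked $\dagger$ do not use them.}
\label{tab:results}
\end{table}

\subsubsection{Why Data Expansion Helps}

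The perturbations may be small. It suffices to resample an arbitrarily small constant fraction of the coordinates or, for Gaussian data, to mix in noise of arbitrarily small constant variance. Independent synthetic points with the same marginal would only be more independent examples, so the gain comes entirely from the correlation between a point and its perturbation.

The student can also surpass the teacher. If the teacher reports a halfspace correctly with probability at least $2/3$ at each point, then Stoa recovers it with error $\epsilon$.

\subsection{Outline}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:background} sets up the problem, and Section~\ref{sec:algorithm} describes Stoa. We prove its correctness in Section~\ref{sec:correct}, and derive the time bounds and learning results in Section~\ref{sec:time}. Section~\ref{sec:conclusion} discusses limitations. The appendices verify the hypotheses of the main theorem in each application.

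\section{Related Work}\label{sec:related}

\subsection{Data Expansion and Queries}

We take the setting of a perturbation and a teacher from \cite{dW}, but use none of the results of that paper. Our splicing perturbation resembles CutMix \cite{CutMix}, with the label supplied by the teacher. Awasthi et al.\ \cite{AFK} study chosen queries near random examples, within a much smaller radius than ours.

Bshouty et al.\ \cite{BMOS} learned DNF formulas from random walks and correlated pairs, by finding large Fourier coefficients of logarithmic degree. Majorities of parities require coefficients of arbitrary degree. Roch \cite{Roch} learned them from a walk that updates the coordinates in cyclic order, and Jackson and Wimmer \cite{JW} learned them from the standard walk in quasi-polynomial time.

\subsection{Halfspaces and Depth-Two Networks}

Many query algorithms rest on the search for large Fourier coefficients \cite{GL,KM}. They include Jackson's algorithm for DNF formulas and majorities of parities \cite{Jackson}, and the agnostic learner for decision trees \cite{GKK}. This search is not enough for our purposes, because a function can have inverse-polynomial correlation with a halfspace and negligible correlation with every parity.

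The closest learning results are those of Gopalan et al.\ \cite{GKM}, who learn functions of halfspaces from noiseless queries, and of Diakonikolas et al.\ \cite{DKKTZ}, who use queries to reduce the dimension of agnostic problems in Gaussian space. Chen et al.\ \cite{CKM} learn one-hidden-layer ReLU networks under the Gaussian distribution in polynomial time, from exact queries to the network.

That threshold gates are simple across every cut of their inputs is a classical idea in communication complexity; see Nisan \cite{Nisan}. Karchmer \cite{Karchmer} used it to learn majorities of thresholds in a distributional model, in which the target is drawn at random. Our guarantees hold for every target.

\subsection{Tensor Trains}

Sweeping through the variables and keeping a leading eigenspace at each one is the method of the tensor-train decomposition \cite{Oseledets}, of its sampled variants \cite{Nouy}, and of matrix product state tomography \cite{Cramer}. Liu and Li \cite{LiuLi} use a similar iterated projection for moment tensors. Closest to our technical lemma is the improper agnostic learner for matrix product states of Bakshi et al.\ \cite{Bakshi}, which acts on copies of a quantum state.

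The sweep itself is therefore not new. We show that it can be carried out from classical correlated pairs with an arbitrary bounded teacher, that its error is controlled against every function of small approximate nuclear norm, and that it can be run over the latent increments of a perturbation process. These facts give the learning results.

\subsection{Boosting}

Our outer loop is the potential argument used in regularity lemmas \cite{TTV} and in distribution-specific agnostic boosting \cite{Feldman10,KK}. Testing a predictor against functions of itself, in order to obtain loss guarantees, follows Gopalan et al.\ \cite{GHKRW}. The passage from gates to their majorities is the discriminator argument of Hajnal et al.\ \cite{Hajnal}, as used in \cite{Jackson}.

\section{Background: Notation and Definitions}\label{sec:background}

\subsection{Notation}

Let $\P$ be a distribution on an instance space $X$. A \emph{teacher} answers a point $x$ with a label $\ell\in[-1,1]$. It may be deterministic, or it may use independent randomness at each call. We write $f(x)=\E[\ell\mid x]$ and assume nothing about $f$ beyond measurability. For labels in $\{-1,1\}$, we put $\err(h)=\Pr[h(x)\ne\ell]$, where $x\sim\P$.

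Inner products and norms of functions are those of $L^2$ of the relevant probability space. We write $\clip(z)=\max\{-1,\min\{1,z\}\}$ and set $\sign(0)=1$. A \emph{halfspace} is a function on $\R^n$ that equals $1$ on a set $\{w\cdot x\ge b\}$ or $\{w\cdot x>b\}$, and $-1$ elsewhere. Constants are included, and the weights are unrestricted. Running times count arithmetic operations on real numbers, including square roots and draws of uniform or Gaussian variables.

\subsection{Problem Statement}

All of our learning problems reduce to finding a predictor of the following kind.

\begin{definition}[Faithfulness]\label{def:faithful}
Let $\G$ be a class of functions $X\to[-1,1]$. A predictor $p\colon X\to[-1,1]$ is \emph{$\epsilon$-faithful} for $\G$ if
\[
|\ip{f-p}{g}|\le\epsilon\qquad\text{for all } g\in\G\cup\{p,\sign p\}.
\]
\end{definition}

\begin{lemma}\label{lem:loss}
Let $p$ be $\epsilon$-faithful for $\G$. Let $F=\int g\,d\mu(g)$ be a combination of members of $\G$, where the signed measure $\mu$ has total variation at most $W$.
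\begin{enumerate}
\item[(a)] If the labels and $g\in\G$ take values in $\{-1,1\}$, then $\err(\sign p)\le\err(g)+\epsilon$.
\item[(b)] $\E(\ell-p(x))^2\le\E(\ell-F(x))^2+2(W+1)\epsilon$.
\item[(c)] If $f$ takes values in $\{-1,1\}$ and $fF\ge1$ almost surely, then $\Pr[\sign p\ne f]\le W\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we have $\err(h)=(1-\ip fh)/2$ and
\[
\ip{f}{\sign p}\ge\E|p|-\epsilon\ge\ip pg-\epsilon\ge\ip fg-2\epsilon .
\]
For the other parts, note that $|\ip{f-p}{F}|\le W\epsilon$. Part (b) follows from
\[
\E(\ell-F)^2-\E(\ell-p)^2=\|p-F\|^2+2\ip{f-p}{p-F}.
\]
In (c) we have $f-p=|f-p|f$, and therefore $\Pr[\sign p\ne f]\le\E|f-p|\le\ip{f-p}{F}$.
\end{proof}

\subsection{The $\tau$-function}\label{sec:tau}

We describe a perturbation by writing a data point as a function of independent latent variables, and resampling some of them.

\begin{definition}[Expansion scheme]\label{def:scheme}
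An \emph{expansion scheme} for $\P$ with parameters $(J,q,m)$ consists of:
\begin{enumerate}
\item a product probability space $\Omega=\Omega_1\times\dots\times\Omega_J$ and a map $\xi\colon\Omega\to X$ with $\xi(\omega)\sim\P$;
\item subspaces $U_t\subseteq L^2(\Omega_t)$ of dimension at most $q$, with given orthonormal bases;
\item a partition of $\{1,\dots,J\}$ into $m$ intervals, called \emph{blocks};
\item a \emph{decoder} $\Lambda$ such that, for $x\sim\P$ and an independent random seed $s$, the pair $(x,\Lambda(x,s))$ has the law of $(\xi(\omega),\omega)$.
\end{enumerate}
Let $I_t$ be the set of indices in the block of $t$ that are at most $t$. Write $\omega=(a,y)$, where $a$ holds the variables in $I_t$ and $y$ holds the rest. A \emph{$t$-pair} is a tuple $(a,a',x,x',\ell,\ell')$ in which $a'$ is an independent copy of $a$,
\[
x=\xi(a,y),\qquad x'=\xi(a',y),
\]
and $\ell,\ell'$ are the teacher's answers at $x,x'$. The random map $x\mapsto x'$ is the \emph{$\tau$-function} at level $t$.
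\end{definition}

We use three schemes. In each of them the learner can produce $a$ and $a'$ from the points that it sees.

\paragraph{Splicing.} Let $\P$ be a product distribution on $\R^n$ with marginal distribution functions $C_1,\dots,C_n$. Take $J=n$, let $\Omega_t=(0,1)$ with the uniform measure, and let $\xi(\omega)_t=C_t^{-1}(\omega_t)$ be the quantile map. The space $U_t$ is spanned by the indicators of $q$ equal subintervals, called \emph{bins}. The blocks have size at most $\lceil n/m\rceil$. The decoder is the usual distributional transform,
\begin{equation}\label{eq:decoder}
\Lambda(x,s)_t=(1-s_t)\,C_t(x_t-)+s_t\,C_t(x_t),\qquad s\text{ uniform on }(0,1)^n .
\end{equation}
To make a $t$-pair, draw $x,z\sim\P$ and let $x'$ agree with $z$ on $I_t$ and with $x$ elsewhere. Decoding $x$ and $z$ gives $a$ and $a'$. Appendix~\ref{app:unknown} removes the need to know the $C_t$.

\paragraph{Gaussian jitter.} Let $\P$ and each $\Omega_t$ be standard Gaussian on $\R^n$, and let $\xi(\omega)=J^{-1/2}\sum_t\omega_t$. The space $U_t$ consists of the affine functions, so $q=n+1$. The blocks have size $J/m$. The $\tau$-function is
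\[
x'=\rho x+\sqrt{1-\rho^2}\,z,\qquad z\sim N(0,I),\qquad \rho=1-|I_t|/J\ge1-1/m .
\]
Decoding, and drawing $(a,a')$ given $(x,x')$, both amount to sampling an explicit conditional Gaussian.

\paragraph{Random walk.} Let $X=\mathbb F_2^n$. Each $\omega_t$ is $0$ with probability $1/2$, and is otherwise a uniformly random unit vector. Let $\xi(\omega)=\sum_t\omega_t$, and let $\P$ be its law, which is nearly uniform for large $J$. Take $U_t=L^2(\Omega_t)$ and two equal blocks. Appendix~\ref{app:walk} gives the decoder and extracts the pairs from a single observed walk.

\medskip
The functions that we can compete with are those that nearly factor across each cut. For $G\in L^2(\Omega)$, define the \emph{nuclear norm across $I_t$} by
\[
\|G\|_{(t)}=\inf\Big\{\sum_i\|\alpha_i\|\,\|\beta_i\| \;:\; G(a,y)=\sum_i\alpha_i(a)\beta_i(y)\Big\},
\]
where the sums are finite and $\inf\emptyset=\infty$.

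\begin{definition}[Simple functions]\label{def:simple}
A function $g\colon X\to[-1,1]$ is \emph{$(B,\epsilon)$-simple} for a scheme if $G=g\circ\xi$ satisfies two conditions:
\begin{enumerate}
\item[(i)] $G$ is within distance $\epsilon/16$ of $U_1\otimes\dots\otimes U_J$;
\item[(ii)] for every $t$ there is a $G_t$ with $\|G-G_t\|\le\epsilon/(16\sqrt J)$ and $\|G_t\|_{(t)}\le B$.
\end{enumerate}
\end{definition}

The approximations $G_t$ for different cuts need not be related to each other.

\section{The Stoa Algorithm}\label{sec:algorithm}

Stoa receives a scheme, a bound $B\ge1$, and $\epsilon,\delta\in(0,1)$. It sets
\begin{equation}\label{eq:params}
\lambda=\frac{\epsilon^2}{192J^2B^2},\qquad
\gamma=\frac{\epsilon^2\lambda^m}{64},\qquad
R=\Big\lfloor\frac4{\gamma^2}\Big\rfloor+1,\qquad
\delta'=\frac{\delta}{3R},
\end{equation}
and uses the sample sizes
\[
N=\Big\lceil\frac{4Jq^2}{\lambda^4\delta'}\Big\rceil,\qquad
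S=\Big\lceil\frac2\gamma\ln\frac1{\delta'}\Big\rceil,\qquad
N'=\Big\lceil\frac{128}{\gamma^2}\ln\frac{2(S\lambda^{-m}+2)}{\delta'}\Big\rceil .
\]
Its subroutine \textsc{Sweep} (Algorithm~\ref{alg:sweep}) builds a space $V_t$ of functions of the variables in $I_t$, for each $t$. Every space is stored with an orthonormal basis, and a tensor product is given the product basis. Since $\Omega$ is a product space, these bases are exactly orthonormal, whatever the sampling errors. Algorithm~\ref{alg:stoa} is the outer loop.

\begin{algorithm}[ht]
\caption{\textsc{Sweep}$(p)$}\label{alg:sweep}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,J$}
\STATE $Z_t\gets U_t$ if $t$ starts a block, and $Z_t\gets V_{t-1}\otimes U_t$ otherwise.
\STATE Let $\Phi(a)$ be the column vector of the basis functions of $Z_t$.
\STATE Average $\frac14(\ell-p(x))(\ell'-p(x'))\,\Phi(a)\Phi(a')^{\mathsf T}$ over $N$ fresh $t$-pairs.
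\STATE $\widehat M_t\gets$ the symmetric part of this average.
\STATE $V_t\gets$ the subspace of $Z_t$ spanned by the eigenvectors of $\widehat M_t$ with eigenvalue at least $2\lambda$.
\STATE If $\dim V_t>1/\lambda$, return the empty list.
\ENDFOR
\RETURN the product basis of $H=\bigotimes_{t\text{ ends a block}}V_t$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{The Stoa algorithm}\label{alg:stoa}
\begin{algorithmic}[1]
\STATE $p\gets0$
\FOR{at most $R$ rounds}
\STATE Run \textsc{Sweep}$(p)$ and draw $S$ fresh seeds.
\STATE Let $\mathcal C$ contain $p$, $\sign p$, and $x\mapsto\clip\big(\sqrt\gamma\,u(\Lambda(x,s))\big)$ for each returned $u$ and each seed $s$.
\STATE For $h\in\mathcal C$, let $e_h$ be the average of $(\ell-p(x))h(x)$ over $N'$ fresh labeled points.
\STATE If $|e_h|<3\gamma/4$ for all $h\in\mathcal C$, leave the loop.
\STATE Choose $h$ with $|e_h|\ge3\gamma/4$, and set $p\gets\clip\big(p+\frac\gamma2\sign(e_h)\,h\big)$.
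\ENDFOR
\RETURN $p$
\end{algorithmic}
\end{algorithm}

A fresh labeled point is the first half of a fresh pair. The number of pairs needed at each level is bounded in advance, so all calls to the teacher can be made before training.

\section{Correctness}\label{sec:correct}

This section proves our main result.

\begin{inftheorem}[\ref{thm:main}, Informal]
For every teacher, the predictor returned by Stoa is faithful for all simple functions at once.
\end{inftheorem}

\subsection{Outline of the Proof}

View the residual as a matrix with rows indexed by $a$ and columns indexed by $y$. Pairs let us estimate the Gram matrix of its rows on any subspace of moderate dimension. This Gram matrix has trace at most one, so few directions survive each pruning step.

The discarded part of the residual may contain almost all of its $L^2$ norm. It has small \emph{operator} norm, however, and so it is nearly orthogonal to every function of small nuclear norm. This is Lemma~\ref{lem:sweep}. Lemma~\ref{lem:candidate} turns the surviving features into a bounded function on $X$, and a potential argument completes the proof.

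In the next two subsections $p\colon X\to[-1,1]$ is fixed. We write $r=\frac12(f-p)\circ\xi$, so that $|r|\le1$.

\subsection{Proof of the Main Technical Lemma}

\begin{lemma}\label{lem:sweep}
With probability at least $1-\delta'$, \textsc{Sweep}$(p)$ returns an orthonormal basis of a space $H$ with the following properties. Its dimension is at most $\lambda^{-m}$, and the orthogonal projection $\Pi$ onto $H$ satisfies
\[
|\ip{r-\Pi r}{g\circ\xi}|\le\epsilon/4\qquad\text{for every $(B,\epsilon)$-simple } g.
\]
\end{lemma}

\begin{proof}
\emph{Estimation.} Fix $t$ and condition on the earlier steps, so that $Z_t$ is fixed and $d=\dim Z_t\le q/\lambda$. Given $y$, the two halves of a $t$-pair are independent. Hence $\widehat M_t$ has expectation
\[
M_t=\E_y\big[v(y)v(y)^{\mathsf T}\big],\qquad v(y)=\E_a[r(a,y)\Phi(a)].
\]
Identify $u\in Z_t$ with its coefficient vector. Then
\begin{equation}\label{eq:form}
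u^{\mathsf T}M_tu=\E_y\Big[\big(\E_a[r(a,y)u(a)]\big)^2\Big].
\end{equation}
In particular $M_t$ is positive semidefinite. By Bessel's inequality, $|v(y)|^2\le\E_a[r(a,y)^2]\le1$, and so $\operatorname{tr}M_t\le1$.

The features may be very large at some points. But $a$ and $a'$ are independent, so each averaged matrix has expected squared Frobenius norm at most
\[
\E|\Phi(a)|^2\cdot\E|\Phi(a')|^2=d^2.
\]
It follows that $\E\|\widehat M_t-M_t\|_F^2\le d^2/N$. By Markov's inequality, $\|\widehat M_t-M_t\|_F\le\lambda/2$ except with probability $\delta'/J$. Assume from now on that this holds for every $t$. We only use that $\widehat M_t-M_t$ has operator norm at most $\lambda$.

\emph{Pruning.} Each retained unit eigenvector $u$ has $u^{\mathsf T}M_tu\ge\lambda$. The trace bound gives $\dim V_t\le1/\lambda$. Thus the sweep does not abort, and $\dim H\le\lambda^{-m}$. On the orthogonal complement $Z_t\ominus V_t$ we have
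\begin{equation}\label{eq:discard}
u^{\mathsf T}M_tu\le3\lambda\|u\|^2 .
\end{equation}

\emph{The discarded parts.} Put $H_0=U_1\otimes\dots\otimes U_J$, and for $1\le t\le J$ put
\[
H_t=\Big(\bigotimes_{j<t,\ j\text{ ends a block}}V_j\Big)\otimes V_t\otimes U_{t+1}\otimes\dots\otimes U_J .
\]
Replacing the factor $V_t$ by $Z_t$ gives $H_{t-1}$. Therefore $H_0\supseteq H_1\supseteq\dots\supseteq H_J=H$. Let $\Pi_t$ be the orthogonal projection onto $H_t$, and let $r_t=(\Pi_{t-1}-\Pi_t)r$. The $r_t$ are mutually orthogonal, so
\begin{equation}\label{eq:orth}
\sum_{t=1}^J\|r_t\|\le\sqrt J\,\|r\|\le\sqrt J .
\end{equation}

We can write $\Pi_{t-1}-\Pi_t=Q\otimes Q'$. Here $Q$ projects functions of $a$ onto $Z_t\ominus V_t$, and $Q'$ is an orthogonal projection on functions of $y$. For any $\alpha(a)$ and $\beta(y)$, the Cauchy--Schwarz inequality, \eqref{eq:form} and \eqref{eq:discard} give
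\[
|\ip{r_t}{\alpha\otimes\beta}|
=\Big|\E_y\Big[(Q'\beta)(y)\;\E_a[r(a,y)(Q\alpha)(a)]\Big]\Big|
\le\sqrt{3\lambda}\,\|\alpha\|\,\|\beta\| .
\]
Summing over a decomposition, we obtain
\begin{equation}\label{eq:dual}
|\ip{r_t}{G'}|\le\sqrt{3\lambda}\,\|G'\|_{(t)}\qquad\text{for all }G'\in L^2(\Omega).
\end{equation}

\emph{Conclusion.} Let $g$ be simple, with $G$ and $G_t$ as in Definition~\ref{def:simple}. Since $r-\Pi r=(r-\Pi_0r)+\sum_tr_t$,
\[
\ip{r-\Pi r}{G}=\ip{r}{G-\Pi_0G}+\sum_t\ip{r_t}{G-G_t}+\sum_t\ip{r_t}{G_t}.
\]
In absolute value, the first term is at most $\epsilon/16$ by (i). The second is at most $\epsilon/16$ by (ii) and \eqref{eq:orth}. The third is at most $JB\sqrt{3\lambda}=\epsilon/8$ by \eqref{eq:dual}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:candidate}}

\begin{lemma}\label{lem:candidate}
Suppose that some $(B,\epsilon)$-simple $g$ has $|\ip{f-p}{g}|>\epsilon$. Then, with probability at least $1-2\delta'$, the list $\mathcal C$ contains an $h$ with $|\ip{f-p}{h}|\ge\gamma$.
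\end{lemma}

\begin{proof}
Assume the conclusion of Lemma~\ref{lem:sweep}. Since $|\ip{r}{g\circ\xi}|>\epsilon/2$ and $\|g\circ\xi\|\le1$, we have $\|\Pi r\|\ge\epsilon/4$. Some returned basis function $u$ therefore satisfies
\[
|\ip ru|\ge\epsilon\lambda^{m/2}/4=2\sqrt\gamma .
\]
For every real $z$ we have $|z-\clip z|\le z^2$. Since $|r|\le1$ and $\|u\|=1$, it follows that
\[
|\ip{r}{\clip(\sqrt\gamma\,u)}|\ge2\gamma-\gamma=\gamma .
\]
Let $h_s(x)=\clip(\sqrt\gamma\,u(\Lambda(x,s)))$ and $Y(s)=\frac12|\ip{f-p}{h_s}|$. The defining property of the decoder gives $\E Y\ge\gamma$. As $0\le Y\le1$, we get $\Pr[Y\ge\gamma/2]\ge\gamma/2$. All $S$ seeds miss this event with probability at most $e^{-S\gamma/2}\le\delta'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{theorem}\label{thm:main}
For every expansion scheme and every teacher, with probability at least $1-\delta$, Stoa returns a predictor that is $\epsilon$-faithful for the class of all $(B,\epsilon)$-simple functions.
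\end{theorem}

\begin{proof}
In each round, condition on the past. The list $\mathcal C$ has at most $S\lambda^{-m}+2$ members. By Hoeffding's inequality, except with probability $\delta'$, every $e_h$ is within $\gamma/4$ of $\ip{f-p}{h}$. With probability at least $1-3R\delta'=1-\delta$, both this event and the implication in Lemma~\ref{lem:candidate} hold in all rounds. Assume that they do.

An update then uses an $h$ with $\sign(e_h)\ip{f-p}{h}\ge\gamma/2$. Clipping cannot increase the distance to $f$, because $|f|\le1$. So the update lowers $\|f-p\|^2$ by at least $\gamma^2/2-\gamma^2/4=\gamma^2/4$. This quantity starts at $\|f\|^2\le1$. Hence there are fewer than $R$ updates, and the loop ends through its stopping test.

In the last round, $|\ip{f-p}{h}|<\gamma\le\epsilon$ for every $h\in\mathcal C$. This covers $p$ and $\sign p$. By Lemma~\ref{lem:candidate}, it also excludes any simple $g$ with $|\ip{f-p}{g}|>\epsilon$.
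\end{proof}

\begin{remark}\label{rem:jacobi}
Exact eigenvectors are not needed. Jacobi's method finds, with polynomially many plane rotations, an orthonormal basis in which the off-diagonal part of $\widehat M_t$ has Frobenius norm at most $\lambda/2$. Dropping that part leaves a matrix within $\lambda$ of $M_t$, which is all that the proof uses.
\end{remark}

\section{Time Bounds}\label{sec:time}

We first bound the cost of Stoa in general, and then specialize to the three schemes. A \emph{scheme call} draws a pair or a seed, evaluates a basis function of some $U_t$, or runs the decoder. In our schemes it costs $\poly(n,J,q)$ operations and at most two calls to the teacher.

\begin{theorem}\label{thm:time}
Stoa uses $(2JqB/\epsilon)^{O(m)}\poly(1/\delta)$ operations and scheme calls. Its output can be evaluated within the same bound, without the teacher.
\end{theorem}

\begin{proof}
The numbers $R,N,S,N'$ and $\lambda^{-m}$ all obey this bound. The basis of $V_t$ is stored as a matrix of size at most $(q/\lambda)\times(1/\lambda)$, which expresses it in the basis of $Z_t$. All of the bases can thus be evaluated at a point with $J$ matrix--vector products. Each returned feature is a product of $m$ of these values.

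The predictor is evaluated by replaying at most $R$ updates. Each update needs either one feature, or the previous value of the predictor, which is already available. The eigenspace computations are covered by Remark~\ref{rem:jacobi}.
\end{proof}

A \emph{function of $k$ halfspaces} has the form $\psi(g_1,\dots,g_k)$, where the $g_i$ are halfspaces and $\psi\colon\{-1,1\}^k\to\{-1,1\}$ is arbitrary.

\begin{lemma}\label{lem:half}
Consider splicing with $q\ge256kn/\epsilon^2$, or Gaussian jitter with $J\ge(1024k/\epsilon^2)^4$. In both cases, every function of $k$ halfspaces is $(B,\epsilon)$-simple with $B=(2k)^k\poly(kJ/\epsilon)$.
\end{lemma}

\begin{proof}
In Appendix~\ref{app:half}.
\end{proof}

\begin{theorem}\label{thm:half}
Fix $m\ge1$, and consider either of two settings.
\begin{itemize}
\item $\P$ is an unknown product distribution on $\R^n$ from which unlabeled points can be drawn, and the teacher labels spliced pairs that differ in at most $\lceil n/m\rceil$ coordinates.
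\item $\P$ is standard Gaussian, and the teacher labels jittered pairs with prescribed correlations $\rho\ge1-1/m$.
\end{itemize}
Each of the following can be found with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For any teacher with labels in $\{-1,1\}$: a classifier $h$ with $\err(h)\le\err(g)+\epsilon$ for every function $g$ of $k$ halfspaces. The time is $k^{O(k)}\poly(n,1/\epsilon,1/\delta)$.
\item[(b)] For any teacher: a predictor whose squared loss exceeds by at most $\epsilon$ that of every network
\[
F(x)=\sum_ic_i\,\sigma_i(w_i\cdot x),\qquad\sum_i|c_i|\le W,
\]
with monotone $\sigma_i\colon\R\to[-1,1]$. The time is $\poly(n,W,1/\epsilon,1/\delta)$, regardless of the width and of the $w_i$.
\item[(c)] For a teacher that computes $f=\sign(\sum_ic_ig_i)$, with halfspaces $g_i$ and integers $c_i$ such that $\sum_i|c_i|\le W$: a classifier with error at most $\epsilon$. The time is $\poly(n,W,1/\epsilon,1/\delta)$.
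\end{enumerate}
Part (c) includes majorities and intersections of $k$ halfspaces, with $W\le2k$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:time} and Lemma~\ref{lem:half}, we can find a predictor that is $\epsilon'$-faithful for all functions of $k$ halfspaces in time $k^{O(k)}\poly(n,1/\epsilon',1/\delta)$. Appendix~\ref{app:unknown} shows that this remains true when the marginals are unknown. Part (a) is now Lemma~\ref{lem:loss}(a).

For (b), let $z$ be uniform on $[-1,1]$. Then $\sigma_i(w_i\cdot x)$ is the expectation of $2\cdot\mathbf 1[\sigma_i(w_i\cdot x)>z]-1$, which is a halfspace for each $z$. Apply Lemma~\ref{lem:loss}(b) with $k=1$ and $\epsilon'=\epsilon/(2W+2)$.

For (c), the function $F=1+2\sum_ic_ig_i$ satisfies $fF\ge1$. Apply Lemma~\ref{lem:loss}(c) with $k=1$ and $\epsilon'=\epsilon/(2W+1)$. Finally, the intersection of $g_1,\dots,g_k$ is $\sign(g_1+\dots+g_k-k)$.
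\end{proof}

\begin{remark}
Part (b) covers ReLU networks on $[-1,1]^n$ with polynomially bounded weights. On this domain, a unit with weights $w$ and bias $b$ equals $\|w\|_1+|b|$ times a monotone unit with values in $[0,1]$.
\end{remark}

\begin{theorem}\label{thm:comm}
Let $\P$ be an unknown product distribution on $\{0,1\}^n$. Let $\G_c$ be the class of functions $g\colon\{0,1\}^n\to\{-1,1\}$ that have, for every $t$, a deterministic $c$-bit communication protocol between a party holding $x_1,\dots,x_t$ and a party holding the rest. For any teacher with labels in $\{-1,1\}$, a classifier with error at most $\min_{g\in\G_c}\err(g)+\epsilon$ can be found from spliced pairs, with probability at least $1-\delta$, in time $\poly(n,2^c,1/\epsilon,1/\delta)$.
\end{theorem}

\begin{proof}
Use splicing with $m=1$ and $q=\lceil256n/\epsilon^2\rceil$. Each quantile map is constant on all bins but at most one. So $g\circ\xi$ is constant on all but an $n/q$ fraction of the products of bins, which gives (i). A protocol writes $g$ as a signed sum of at most $2^c$ indicators of rectangles, which gives (ii) with $B=2^c$. Apply Theorems~\ref{thm:main} and~\ref{thm:time}, Appendix~\ref{app:unknown}, and Lemma~\ref{lem:loss}(a).
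\end{proof}

For example, branching programs of polynomial width that read the variables once, in a known order, are agnostically learnable in polynomial time.

For the last result, write $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$ and $\hat f(T)=\E[f\chi_T]$ under the uniform distribution on $\mathbb F_2^n$. In the \emph{random walk model}, the learner sees a sequence of labeled points. The first is uniform, and each step resamples one uniformly chosen coordinate. For a deterministic teacher, this walk can be simulated from the one that flips a coordinate at every step, by repeating points.

\begin{theorem}\label{thm:walk}
In the random walk model, for any teacher, one can find with probability at least $1-\delta$, in time $\poly(n,1/\epsilon,1/\delta)$, a predictor that is $\epsilon$-faithful for all parities and a list containing every $T$ with $|\hat f(T)|\ge2\epsilon$. Consequently, thresholds of parities with total integer weight $W$ are learnable to error $\epsilon$ in time $\poly(n,W,1/\epsilon,1/\delta)$.
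\end{theorem}

\begin{proof}
In Appendix~\ref{app:walk}.
\end{proof}

\subsection{Discussion}

Take $k=1$ and Gaussian data in Theorem~\ref{thm:half}(a). With independent labeled examples, the same task has statistical query complexity $n^{\Omega(1/\epsilon^2)}$ when $n$ is large compared with $1/\epsilon$ \cite{DKPZ}. It has no polynomial-time algorithm if Learning with Errors is subexponentially hard \cite{DKR}. Both lower bounds allow improper hypotheses such as ours. Under that assumption, attaching one jittered copy to each example turns an intractable problem into a tractable one.

The theorem also gives a precise form to the two-thirds teacher of \cite{dW}. Suppose that the true concept $g$ is a function of $k$ halfspaces, and that at every $x$ the teacher returns $g(x)$ with probability at least $2/3$, and $-g(x)$ otherwise. Then $fg\ge1/3$, so
\[
\err(h)-\err(g)=\E\big[fg\cdot\mathbf 1[h\ne g]\big]\ge\tfrac13\Pr[h\ne g].
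\]
The classifier in part (a) therefore disagrees with the true concept with probability at most $3\epsilon$.

\section{Concluding Remarks}\label{sec:conclusion}

A point and its perturbation reveal a Gram matrix of the teacher. This is enough to learn noisy halfspaces and depth-two networks in polynomial time, without recovering any of their weights.

The result has several limits. The output is a sequence of clipped corrections rather than a halfspace or a network, and the polynomials are of high degree. The teacher must label the perturbed points. Part (c) of Theorem~\ref{thm:half} needs an exact teacher and polynomially bounded output weights. Some assumption on the distribution is unavoidable, since queries do not help distribution-free agnostic learning \cite{Feldman09}, but we do not know whether independence can be weakened to log-concavity. Finally, the exponent of the running time grows linearly with $m$, that is, as the perturbations shrink. We leave open whether this is necessary.

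\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:half}}\label{app:half}

Let $g=\psi(g_1,\dots,g_k)$ and $G=g\circ\xi$.

\paragraph{Condition (ii), for both schemes.}
Fix $t$. Put $\eta=\epsilon/(16\sqrt J)$ and $L=\lceil\log_2(4k/\eta^2)\rceil$. In both schemes $\xi$ is a sum of vector-valued functions of single latent variables. Each halfspace therefore pulls back to an event $A(a)+A'(y)\ge0$, or to the same event with a strict inequality.

Consider one such event, and let $Y_a$ be the set of $y$ for which it holds. The sets $Y_a$ are preimages under $A'$ of upper half-lines, so they form a chain. For $0\le i<2^L$, define
\[
i(a)=\min\big\{\lfloor2^L\Pr[Y_a]\rfloor,\ 2^L-1\big\},\qquad Y^i=\bigcup_{a\,:\,i(a)\le i}Y_a .
\]
A union of upper half-lines is already the union of a countable increasing subfamily. So $Y^i$ is measurable and $\Pr[Y^i]\le(i+1)2^{-L}$. Also $Y_a\subseteq Y^{i(a)}$ and $\Pr[Y_a]\ge i(a)2^{-L}$. Replacing the event $y\in Y_a$ by $y\in Y^{i(a)}$ thus changes it with probability at most $2^{-L}$.

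Let $j(y)$ be the least $i$ with $y\in Y^i$, or $2^L$ if there is none. The new event is $i(a)\ge j(y)$. Every point of $\{0,\dots,2^L-1\}$ lies in exactly $L+1$ dyadic intervals, and every initial or final segment is a disjoint union of at most $L+1$ of them. Hence the indicator of the new event can be written as $\alpha(a)\cdot\beta(y)$, where $\alpha(a)$ and $\beta(y)$ are zero-one vectors indexed by the dyadic intervals, each with at most $L+1$ ones. The same is true of its complement.

Define $G_t$ by making this replacement in all $k$ halfspaces. Then $\|G-G_t\|^2\le4k2^{-L}\le\eta^2$. Expanding $\psi$ over its $2^k$ inputs writes $G_t$ as a signed sum of $2^k$ products of $k$ indicators of the above form. By taking tensor products, each of these is $\alpha(a)\cdot\beta(y)$ with $|\alpha(a)|^2,|\beta(y)|^2\le(L+1)^k$. The Cauchy--Schwarz inequality gives $\sum_i\|\alpha_i\|\|\beta_i\|\le(L+1)^k$. Therefore
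\[
\|G_t\|_{(t)}\le2^k(L+1)^k\le2^k\,k!\,e^{L+1}\le(2k)^k\poly(kJ/\epsilon).
\]

\paragraph{Condition (i), for splicing.}
The bins cut $(0,1)^n$ into $q^n$ cells, and $U_1\otimes\dots\otimes U_n$ is the space of functions that are constant on each cell. Fix $i$. After reflecting some coordinates, $g_i\circ\xi$ is nondecreasing in every coordinate. Partition the cells into diagonals in the direction $(1,\dots,1)$. There are at most $nq^{n-1}$ of them.

If $g_i\circ\xi$ takes the value $1$ somewhere in a cell, then it equals $1$ on all later cells of that diagonal. So it is nonconstant on at most one cell per diagonal. It follows that $G$ is nonconstant on at most a $kn/q$ fraction of the cells. Setting it to zero on those cells changes it by at most $\sqrt{kn/q}\le\epsilon/16$ in norm.

\paragraph{Condition (i), for Gaussian jitter.}
Let $\Pi_0$ be the projection onto $U_1\otimes\dots\otimes U_J$. Let $E_w(x)=\exp(w\cdot x-|w|^2/2)$ be the generating function of the Hermite polynomials. The function $E_w\circ\xi$ is a product over $t$, and projecting each factor onto the affine functions gives
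\[
\Pi_0(E_w\circ\xi)=\prod_{t=1}^J\Big(1+\frac{w\cdot\omega_t}{\sqrt J}\Big).
\]
Consequently,
\[
\ip{\Pi_0(E_w\circ\xi)}{\Pi_0(E_v\circ\xi)}=\Big(1+\frac{w\cdot v}J\Big)^J=\sum_{d\ge0}b_d\frac{(w\cdot v)^d}{d!},
\qquad b_d=\prod_{i=0}^{d-1}\Big(1-\frac iJ\Big),
\]
whereas $\ip{E_w}{E_v}=e^{w\cdot v}$. Compare the Taylor coefficients in $w$ and $v$. The orthonormal Hermite polynomials have mutually orthogonal projections, and one of degree $d$ has a projection of squared norm $b_d$.

Let $\mu_d$ be the squared norm of the degree-$d$ Hermite part of $g$, and let $\rho=e^{-1/\sqrt J}$. We have
\[
1-b_d\le\min\{1,d^2/J\}\le\min\{1,d/\sqrt J\}\le2(1-\rho^d).
\]
For $\rho$-correlated standard Gaussians $x,x'$, this gives
\[
\|G-\Pi_0G\|^2=\sum_d(1-b_d)\mu_d\le2\sum_d(1-\rho^d)\mu_d=\E\big(g(x)-g(x')\big)^2 .
\]

A halfspace with unit normal $w$ and threshold $b$ separates $x$ from $x'$ only if $|A-b|\le|D|$, where $A=w\cdot(x+x')/2$ and $D=w\cdot(x-x')/2$. These two Gaussians are independent. The density of $A$ is at most $1/\sqrt\pi$, and $\E|D|=\sqrt{(1-\rho)/\pi}$. So separation has probability at most $\sqrt{1-\rho}\le J^{-1/4}$. A union bound gives $\|G-\Pi_0G\|^2\le4kJ^{-1/4}\le\epsilon^2/256$. \qed

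\section{Splicing With Unknown Marginals}\label{app:unknown}

Call the run of Stoa with the true $C_t$, accuracy $\epsilon/2$ and failure probability $\delta/2$ the \emph{ideal} run. Its parameters $q$ and $B$ are chosen for that accuracy. It uses the $C_t$ only to find the bins of $\Lambda(x,s)$ for points $x$ and seeds $s$.

Draw in advance all of the points, including the spliced ones, and all of the seeds that this run could use. Let $K$ bound their total number. Each point has law $\P$ and is independent of the seeds. For each choice of a point and a seed, $\Lambda(x,s)$ is therefore uniform on $(0,1)^n$.

Put $\zeta=\epsilon\delta/(128nqK^2)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $O(\zeta^{-2}\log(2n/\delta))$ further unlabeled points give empirical distribution functions that are all uniformly within $\zeta$ of the $C_t$, except with probability $\delta/8$. Condition on this event. The actual run uses the empirical functions in \eqref{eq:decoder}. This moves each coordinate of $\Lambda(x,s)$ by at most $\zeta$, so it changes some bin with probability at most $2nq\zeta$.

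The two runs thus make identical decisions, except with probability $2nq\zeta K^2\le\delta/8$. Next, consider the set of $x\in X$ whose bins change for at least one of the seeds. Its expected $\P$-measure is at most $2nq\zeta K$. By Markov's inequality, its measure is at most $\epsilon/8$, except with probability $\delta/8$.

When the runs agree, their predictors agree outside this set. Every integrand in Definition~\ref{def:faithful} is bounded by $2$ in absolute value, so each inner product changes by at most $\epsilon/2$. The actual predictor is hence $\epsilon$-faithful with probability at least $1-\delta$. The additional cost is polynomial in $n,q,K,1/\epsilon$ and $1/\delta$. \qed

\section{Proof of Theorem~\ref{thm:walk}}\label{app:walk}

Use the random walk scheme with $J=2L$, where $L\ge n$ is chosen below. Here $q=n+1$ and $m=2$. Since $\chi_T\circ\xi=\prod_t\chi_T(\omega_t)$, every parity is $(1,\epsilon')$-simple for all $\epsilon'>0$.

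\paragraph{The decoder.}
Let $\pi_j(z)$ be the probability that $j$ steps sum to $z$. It depends only on $j$ and on the Hamming weight of $z$, so it can be tabulated by dynamic programming. Given that the remaining $j$ steps sum to $z$, the next step equals $e$ with probability $\pi_1(e)\pi_{j-1}(z+e)/\pi_j(z)$. Sampling the steps in order by this rule gives an exact decoder that runs in polynomial time.

\paragraph{The pairs.}
A step adds a uniform bit to a uniformly chosen coordinate. A sum of at least $L$ steps is uniform if every coordinate has been chosen. It is therefore within $\zeta=ne^{-L/n}$ of uniform in total variation.

In a $t$-pair we have $x=z+\sum_ia_i$ and $x'=z+\sum_ia_i'$, where $z$ is the sum of the variables outside $I_t$. These include a whole block, so replacing $z$ by a uniform point changes the law of the pair by at most $\zeta$. After this replacement, $x$ is uniform and independent of $(a,a')$. The point $x'$ is reached from $x$ by taking the steps of $a$ and then those of $a'$. This is exactly a segment of the observed walk with $2|I_t|$ steps and a uniform starting point, and its increments are visible to the learner.

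Skip $L$ steps before each segment. Conditionally on the past, the starting point is then within $\zeta$ of uniform. Each pair is thus simulated with error at most $2\zeta$ in total variation.

\paragraph{Conclusion.}
Run Stoa with $B=1$, accuracy $\epsilon/2$ and failure probability $\delta/4$. By Theorem~\ref{thm:time}, it uses $K=\poly(n,L,1/\epsilon,1/\delta)$ pairs. Take $L=\lceil Cn\log(2n/(\epsilon\delta))\rceil$ for a large absolute constant $C$. Then $2K\zeta\le\delta/4$ and $\zeta\le\epsilon/8$. With probability at least $1-\delta/2$, the simulated run returns a $p$ that is $(\epsilon/2)$-faithful for all parities under $\P$. Passing to the uniform distribution changes each inner product by at most $4\zeta\le\epsilon/2$. So $p$ is $\epsilon$-faithful under the uniform distribution.

In particular, $|\hat f(T)-\hat p(T)|\le\epsilon$ for all $T$. Given query access to a function bounded by one, the Goldreich--Levin algorithm \cite{GL,KM} returns, with probability $1-\delta/2$ and in time $\poly(n,1/\epsilon,\log(1/\delta))$, a list containing all of its Fourier coefficients of magnitude at least $\epsilon$. We can evaluate $p$ at any point, so we apply that algorithm to $p$. The list contains every $T$ with $|\hat f(T)|\ge2\epsilon$.

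Finally, suppose that $f=\sign(\sum_Tc_T\chi_T)$ with integers $c_T$ and $\sum_T|c_T|\le W$. Apply Lemma~\ref{lem:loss}(c) to $F=1+2\sum_Tc_T\chi_T$, with a predictor that is $\epsilon/(2W+1)$-faithful. \qed

\end{document}
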